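# Storage of random patterns by a deep perceptron network in the dense limit: the role of strong synapses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a network of sign perceptrons of width $N$ and depth $L$, with $c$ randomly chosen inputs per perceptron, trained on $M=\alpha c$ patterns. Replica theory describes it as two thin solid regions separated by a liquid, and this theory has been proposed to be exact in the dense limit $N\gg c\gg1$. We examine the case of random inputs and $N$ random outputs, and prove two results. First, for $1\ll c\ll N^{1/6}$, machines whose normalized weights have a bounded sixth moment in the last layer have a storage capacity that is bounded independently of the depth. This class contains $\pm1$ weights and the Gaussian weights of the replica calculation. Second, for unrestricted real weights and any $1\ll c\le N$, the largest $\alpha$ that can be stored with a vanishing fraction of errors is $(1+o(1))L\log_2L$, where $L\to\infty$ after $N$ and $c$. The classical counting bound is thus attained, although the network has no spare width and may be locally tree-like. In the dense limit at large $\alpha$, deep enough networks therefore have solutions, but every solution has non-Gaussian weights in each of the last $\Omega(\alpha/\ln\alpha)$ layers.

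## I. Introduction

How much data can a deep network fit, and what must it look like inside in order to fit them? For a single perceptron, Cover and Gardner showed that two random patterns can be stored per weight [4,5]. Much less is known when there are many layers.

Yoshino [1] extended Gardner's replica method to a rectangular network of width $N$ and depth $L$. For random inputs and outputs he found glassy regions of thickness proportional to $\ln\alpha$ at the two boundaries, with a liquid between them, and inferred a capacity exponential in $L$. That calculation neglected loops. In [2] he introduced the dense limit $N\gg c\gg1$, argued that the free energy of [1] becomes exact there, and applied it to the teacher-student setting. The conclusions of [2] extend the picture to noisy and random data. Related simulations are reported in [3].

An exponential capacity is already excluded by classical counting [4,6,7], which gives $\alpha\le L\log_2(e\alpha)$. But counting does not tell us whether depth helps at all in this geometry, which presents two obstacles. The output layer is as wide as the hidden layers, so near the output every neuron is needed to carry a result. Moreover the dense limit removes short loops, so a signal cannot be split and recombined, as it is in the usual threshold circuits for parity.

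Earlier work avoids these obstacles. The replica method predicts that the parity machine attains the counting bound [8]. The logarithmic factor is known to be attainable on specially chosen inputs [9], and asymptotically optimal threshold circuits are known when the wiring is free [10]. Baldi and Vershynin [11] count the functions of fully connected networks up to a constant in the exponent. Following Baum [12], Vershynin [13] and Rajput et al. [14] showed that deep threshold networks with one output can store one pattern per weight, up to logarithmic losses that diverge with the size of the network. For recent results with ReLU activations see [15]. The entropy passed by layers with *random* weights was computed in [16], whereas here we need a bound that holds for *trained* weights.

We show that the answer depends on the distribution of the weights. With weights of the kind assumed by the replica theory, the capacity in the dense limit stays bounded however deep the network is. With unrestricted weights, the counting bound is attained with its leading constant.

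Section II states the results and Sec. III sets up the model. Section IV proves the limitation and Sec. V constructs the optimal machine. We conclude in Sec. VI. Two technical lemmas are proved in the appendices.

## II. Summary of results

Let $\mathcal E$ be the fraction of the $NM$ output spins that a machine gets wrong. The weights of each perceptron $\blacksquare$ are normalized by $\sum_k(J_\blacksquare^k)^2=c$. We measure strong synapses in layer $l$ by

$$m_6(l)=\frac1{Nc}\sum_{\blacksquare\in l}\sum_{k=1}^c(J^k_\blacksquare)^6\ \ge 1 .$$

This equals $1$ for $\pm1$ weights and $15$ for Gaussian weights.

Throughout, $c\to\infty$, $c\le N$ and $M/c\to\alpha$, with $\alpha$ and $L$ fixed. "With high probability" (w.h.p.) refers to this limit. The theorems hold along every sequence satisfying their hypotheses. Hence they also hold when $N\to\infty$ is taken before $c\to\infty$, as in [2].

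**Theorem 1.** *There is an absolute constant $\kappa_0>0$ with the following property. Assume $c^6/N\to0$. Let $\Gamma\ge1$, $\alpha\ge2$ and $\kappa=\kappa_0\Gamma^{-210}$. For every depth $L$ and every integer $j$ with $1\le j\le\min(L,\kappa\alpha/\ln\alpha)$, w.h.p. every machine with $m_6(L+1-j)\le\Gamma$ has $\mathcal E\ge\kappa^2$.*

**Theorem 2.** *For every $\varepsilon\in(0,1)$ there are $L_0$ and $\mathcal E_0>0$ such that the following holds for all $L\ge L_0$ and any $1\ll c\le N$.*

*(a) If $\alpha\le(1-\varepsilon)L\log_2L$, then w.h.p. some machine reproduces all $M$ patterns on all but $o(N)$ output neurons.*

*(b) If $\alpha\ge(1+\varepsilon)L\log_2L$, then w.h.p. every machine has $\mathcal E\ge\mathcal E_0$.*

Theorem 2(b) is the classical bound. Theorems 1 and 2(a) are the new results. For $c^6\ll N$ they have the following consequences.

- **Depth alone does not give unbounded capacity.** Take $j=1$. If $m_6(L)\le\Gamma$, storage is impossible at every depth once $\alpha/\ln\alpha\ge1/\kappa$. In particular the capacity with $\pm1$ weights is bounded by an absolute constant, although counting would allow $\alpha=L$.
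- **Every solution has a thick region of strong synapses.** A machine with vanishing error satisfies, w.h.p.,
$$m_6(L+1-j)\ \ge\ \Big(\frac{\kappa_0\,\alpha}{j\ln\alpha}\Big)^{1/210},\qquad 1\le j\le L .$$
- **Such solutions exist almost up to the counting bound.** At large depth they store $(1-o(1))\log_2L$ bits per weight.

## III. Model

### A. Network and data

The layers are $l=0,\dots,L$, each with $N$ neurons. A perceptron $\blacksquare$ in layer $l\ge1$ reads a uniformly random set of $c$ neurons $\blacksquare(1),\dots,\blacksquare(c)$ of layer $l-1$. These sets are independent for different perceptrons. On pattern $\mu$ its spin is

$$S^\mu_\blacksquare=\operatorname{sgn}\Big(\frac1{\sqrt c}\sum_{k=1}^cJ^k_\blacksquare S^\mu_{\blacksquare(k)}\Big),\qquad \operatorname{sgn}0=1 .$$

There are no biases. Rescaling the weights of a perceptron does not change its output, so we ignore the normalization in constructions. The inputs $x_i^\mu$ and the targets $y_i^\mu$ are independent uniform signs, independent of the wiring.

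### B. Dense coupling

**Lemma 1.** *Put $\eta=c^{-1/4}$. W.h.p. the following holds for every $l$ and every subset $U$ of layer $l-1$.*

*(a) All but $\eta N$ perceptrons of layer $l$ have $(|U|/N\pm\eta)c$ inputs in $U$.*

*(b) Suppose the perceptrons of layer $l$ request certain numbers of inputs from $U$, at most $|U|$ in total. Then all but $\eta N$ of them can be served in full, with no neuron of $U$ assigned twice.*

We call the inputs assigned in (b) *private*.

*Proof.* By Hoeffding's inequality, a given perceptron violates (a) for a given $U$ with probability at most $2e^{-2\sqrt c}$. A union bound over $U$ and the set of violators gives $L4^N(2e^{-2\sqrt c})^{\eta N}\to0$.

For (b), take a maximal partial assignment and let $U'$ be the unused part of $U$. If $|U'|\le\eta N$, the unmet demand is at most $\eta N$. Otherwise every unserved perceptron has no input in $U'$, and (a) applies. ∎

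### C. Counting

Below, $C$ denotes absolute constants. The binary entropy $h$, in bits, satisfies $h(t)\le2\sqrt t$. A Hamming ball of relative radius $t\le1/2$ in $\{\pm1\}^d$ has at most $2^{dh(t)}$ points.

On $M\ge c$ given patterns a perceptron produces at most $(eM/c)^c$ labelings [4,7]. Therefore

$$\text{given the spins of one layer, the next layer has at most }(eM/c)^{cN}\text{ configurations.}\tag{1}$$

*Proof of Theorem 2(b).* By (1), some machine has error below $\mathcal E_0$ with probability at most $2^{NM[L\log_2(e\alpha)/\alpha+h(\mathcal E_0)-1+o(1)]}$. For large $L$ the hypothesis gives $L\log_2(e\alpha)/\alpha\le1/(1+\varepsilon/2)$. The exponent is then negative for small $\mathcal E_0$. ∎

### D. Standard tools

Besides the inequalities of Hoeffding, Chernoff and Bernstein, we use the following facts.

- **Berry–Esseen.** For a unit vector $a$ and independent signs $\sigma_k$, the distribution function of $\sum a_k\sigma_k$ is within $C\sum|a_k|^3$ of the standard normal one.
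- **Marton's inequality** [17]. For a random $X\in\{\pm1\}^d$, let $\mathcal D(X)=d\ln2-H(X)$ be its entropy deficit in nats. Then $X$ can be coupled to a uniform vector at expected Hamming distance at most $\sqrt{d\,\mathcal D(X)/2}$. Consequently, under the uniform measure, every nonempty set $\mathcal A$ satisfies
$$\mathbb P(\mathcal A)\,\mathbb P(\operatorname{dist}(\cdot,\mathcal A)\ge t)\le e^{-t^2/d}.\tag2$$
- **Candès–Tao** [18, Lemma 2.2]. Suppose a matrix $F$ with columns $f^\mu$ satisfies $0.9\,c\|v\|^2\le\|Fv\|^2\le1.1\,c\|v\|^2$ for all $v$ with at most $3k$ nonzero entries. Then for every set $A$ of at most $k$ columns and all signs $s_\mu$, there is a vector $g$ with $g\cdot f^\mu=s_\mu$ on $A$ and $|g\cdot f^\mu|\le1/4$ off $A$.

## IV. Machines without strong synapses

### A. Entropy loss in one layer

Two perceptrons that share one input have a correlation of order $1/c$. Each perceptron has about $c^2$ such partners, so the squared correlations add up to order $N$. We show that, when the sixth moment is bounded, this prevents the input and output of a layer from both being nearly uniform.

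**Proposition 2.** *There is an absolute constant $\kappa_1>0$ such that the following holds. Let $c^6/N\to0$, $\Gamma\ge1$ and $\kappa_*=\kappa_1\Gamma^{-210}$. W.h.p. the wiring of a given layer has this property: for every weight matrix $J$ on it with $m_6\le\Gamma$ and all squared row norms at least $c/4$, there are no random vectors $X,Y\in\{\pm1\}^N$ and $Z\in\mathbb R^N$ such that*

$$Y=\operatorname{sgn}(JX/\sqrt c+Z),\qquad\max\{\mathcal D(X),\mathcal D(Y),\mathbb E\|Z\|^2\}\le\kappa_*N .$$

*Proof.* Put $R=C_1\Gamma^{42}$ and $\kappa_*=R^{-5}$, where the absolute constant $C_1$ is chosen at the end. Suppose that $J,X,Y,Z$ exist.

*Step 1: removing loops.* Call a column, that is, a neuron of the previous layer, bad if it feeds more than $2c$ perceptrons or lies on a cycle of length at most $6$ between the two layers. The expected number of such cycles is $O(c^6)$, so w.h.p. there are $o(N)$ bad columns. By Lemma 1(a), all but $o(N)$ rows contain $o(c)$ bad columns. At least half of the rows satisfy $\sum_kJ_{ik}^6\le2\Gamma c$. Keep $\lceil N/3\rceil$ rows with both properties.

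By Hölder's inequality, bad columns contribute $o(c)$ to the squared norm of a kept row. Set these entries to zero and normalize each kept row to unit length. The resulting matrix $A$ satisfies

$$\sum_kA_{ik}^6\le C\Gamma/c^2,\qquad\sum_k|A_{ik}|^3\le C(\Gamma/c)^{1/2}.\tag3$$

Let $B$ be any matrix supported on the edges between kept rows and good columns. A closed walk of length six on these edges traverses a tree with at most three edges. So a given edge lies on at most $Cc^2$ such walks, and the arithmetic–geometric mean inequality gives

$$\operatorname{tr}(BB^{\mathsf T})^3\le Cc^2\sum_{i,k}B_{ik}^6 .\tag4$$

In particular the singular values of $A$ satisfy $\sum\sigma^6\le C\Gamma N$.

*Step 2: freezing the large directions.* Write $A=A_<+A_>$, where $A_>$ contains the singular values above $R$. Then $\|A_>\|_F^2\le C\Gamma N/R^4$. The vector $A_>X$ lies in an ellipsoid with semi-axes $\sigma\sqrt N$, $\sigma>R$. By a volume comparison, this ellipsoid has a $(\sqrt N/R)$-net whose size has logarithm at most

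$$\sum_{\sigma>R}\ln(3\sigma R)\le2\sum_{\sigma>R}\sigma\le C\Gamma N/R^5 .$$

Condition on the nearest net point and on the spins of $X$ in the bad columns. On average this raises each deficit by at most $C\Gamma N/R^5$. We may therefore fix a value of the conditioning for which $\mathcal D(X)$, $\mathcal D(Y)$ and $\mathbb E\|Z\|^2$ are all at most $C\Gamma N/R^5$. On the kept rows we now have

$$Y=\operatorname{sgn}(A_<X+\beta+Z'),\qquad\mathbb E\|Z'\|^2\le C\Gamma N/R^2,$$

where $\beta$ is a deterministic vector.

*Step 3: passing to uniform inputs.* Marton's inequality gives a uniform $X'$ with $\mathbb E\|X-X'\|^2\le C\Gamma R^{-5/2}N$. On the kept rows define $\tilde Y=\operatorname{sgn}(AX'+\beta)$. The fields of $Y$ and $\tilde Y$ differ by $A_<(X-X')-A_>X'+Z'$, whose mean squared norm is at most $C\Gamma R^{-1/2}N$.

By (3) and Berry–Esseen, $\mathbb P(|(AX')_i+\beta_i|\le t)\le t+o(1)$. Taking $t=R^{-1/6}$ shows that $Y$ and $\tilde Y$ differ in at most $C\Gamma R^{-1/6}N$ kept coordinates on average. Applying Marton's inequality also to $Y$, we obtain a uniform $Y'$ with

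$$\mathbb E\|\tilde Y-Y'\|^2\le\zeta N,\qquad\zeta=C\Gamma R^{-1/6}.$$

Let $V$ be the covariance matrix of $\tilde Y$, and put $U=\tilde Y-\mathbb E\tilde Y$. We have $V-I=\mathbb E[(U-Y')U^{\mathsf T}+Y'(U-Y')^{\mathsf T}]$. Writing $\lambda$ for the eigenvalues of $V-I$, we conclude that

$$\|\mathbb E\tilde Y\|^2\le\zeta N,\qquad\sum|\lambda|\le2\sqrt\zeta\,N .\tag5$$

*Step 4: computing the covariance.* Put $B_{ik}=\mathbb E[\tilde Y_iX'_k]$. Two kept rows share at most one good column, so $V_{ij}=(BB^{\mathsf T})_{ij}$ for $i\ne j$. By Bessel's inequality, the diagonal matrix $V-I-BB^{\mathsf T}$ has entries in $[-1,0]$.

The spin $X'_k$ can affect $\tilde Y_i$ only when the rest of the field has absolute value at most $|A_{ik}|$. Berry–Esseen therefore gives $|B_{ik}|\le C|A_{ik}|+C(\Gamma/c)^{1/2}$, and hence $\sum_kB_{ik}^6\le C\Gamma^3/c^2$. By (4), $\sum|\lambda|^3\le C\Gamma^3N$. With (5) and the Cauchy–Schwarz inequality,

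$$\|V-I\|_F^2\le C\Gamma^{7/4}R^{-1/24}N=C\,C_1^{-1/24}N.\tag6$$

On the other hand, take $C_1$ large enough that $\zeta\le1/48$. By (5), at least $N/4$ kept rows have $|\mathbb E\tilde Y_i|\le1/2$. For these rows the normal approximation gives $|\beta_i|\le0.7$ and

$$\sum_kA_{ik}B_{ik}=\mathbb E[(AX')_i\tilde Y_i]=\sqrt{2/\pi}\,e^{-\beta_i^2/2}+o(1)\ge\tfrac12 .$$

So $\sum_kB_{ik}^2\ge1/4$ for these rows. Also $\sum_kB_{ik}^4=O(1/c)$ for every kept row. Thus

$$\sum_{i\ne j}V_{ij}^2=\sum_k\Big(\sum_iB_{ik}^2\Big)^2-\sum_{i,k}B_{ik}^4\ge\frac{N}{256}-o(N).$$

This contradicts (6) when $C_1$ is large. ∎

### B. Proof of Theorem 1

Let $\kappa_*$ be the constant of Proposition 2 for the moment bound $12\Gamma$. Put $\kappa=\kappa_*/C_0$, with $C_0$ a large absolute constant, and let $l=L+1-j$.

Let $\mathcal S$ be the set of $N\times M$ spin configurations that layer $l$ can produce from *any* configuration of layer $l-1$, using any weights with $m_6\le\Gamma$. We claim that

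$$|\mathcal S|\le2^{NM}e^{-\kappa_*NM/2}.\tag7$$

For each $S\in\mathcal S$ choose a preceding configuration $S^-$ and weights $J$ that produce it. Round the weights independently, without bias, to adjacent multiples of $1/\alpha$. The expected squared change of each field is at most $\alpha^{-2}$. Fix a rounding $\tilde J$ for which the squared change, averaged over the $NM$ fields, is at most $\alpha^{-2}$. The matrix $\tilde J$ has squared row norms at least $c/4$ and $m_6\le12\Gamma$. Its rows have $\ell_1$ norm at most $2c$, so it takes at most $(C\alpha)^{cN}$ values.

Suppose (7) fails. Take $S$ uniform in the largest subset of $\mathcal S$ sharing one $\tilde J$. Then

$$\mathcal D(S)\le\kappa_*NM/2+cN\ln(C\alpha).$$

By (1), $\mathcal D(S^-)\le\mathcal D(S)+cN\ln(eM/c)$. Let $X$ and $Y$ be the columns of $S^-$ and $S$ at a uniformly random pattern. Subadditivity and concavity of entropy give

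$$\mathcal D(X),\ \mathcal D(Y)\le N\big(\kappa_*/2+C\ln\alpha/\alpha\big)\le\kappa_*N .$$

Moreover $Y=\operatorname{sgn}(\tilde JX/\sqrt c+Z)$ with $\mathbb E\|Z\|^2\le N/\alpha^2\le\kappa_*N$. This contradicts Proposition 2 and proves (7).

Apply (1) to the remaining $j-1$ layers. The targets lie within relative distance $\kappa^2$ of an attainable output with probability at most

$$\exp\!\big[-NM\big(\kappa_*/2-Cj\ln\alpha/\alpha-2\kappa\big)\big]\le e^{-\kappa_*NM/4}.\qquad∎\tag8$$

### C. Discussions

In the replica calculation of [1,2], the effective distribution of a single weight is Gaussian with unit variance, so that $m_6=15$. Theorem 1 shows that, in the dense limit and for $\alpha$ above an absolute constant, no machine of this kind fits random outputs at any depth. The calculation therefore cannot describe the solutions in that regime.

The same conclusion holds for any teacher whose outputs are flipped independently with a probability in $[1/2-\kappa,1/2]$. This change multiplies (8) by at most $e^{2\kappa NM}$. The theorem says nothing about weak noise, or about the noiseless Bayes-optimal setting that is the main subject of [2].

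Some sparsity is necessary in Proposition 2. For even $c=N$, take $J_{ik}=1-2\delta_{ik}$. Then $m_6=1$, but every $x$ with $\sum_kx_k=0$ is mapped to $-x$. The deficits can thus be as small as $O(\ln N)$.

## V. A machine that attains the counting bound

### A. Outline and parameters

A perceptron that works on only a fraction $L^{-o(1)}$ of the patterns can still hold about $c\log_2L$ bits. On the other patterns, one strong synapse lets it act as a wire. Hence almost every neuron can both store information and carry results. The main task is to read the stored information out without using loops.

The construction borrows several known ideas. It uses batching and stacking [12,13], the chaotic amplification of small differences [19,20], an OR of rare ANDs as in the tribes function [21], and a collision estimate as in the leftover hash lemma [22].

Since we may add patterns, assume $\alpha=(1-\varepsilon)L\log_2L$. Let $\gamma=\min(\varepsilon/12,\gamma_0)$, where $\gamma_0\le1/100$ is an absolute constant fixed in Appendix A. Set

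$$T=\lceil\ln L\rceil,\quad K=T^4,\quad B=T^{68},\quad D=T^2,\quad\xi=T^{-8},\quad\delta=\gamma\xi/4,$$

$$L'=\lfloor(1-\gamma)L\rfloor,\quad b=\lfloor L/T^{21}\rfloor,\quad q=\lceil(1-\gamma)\log_2L\rceil,\quad\tau=2^{2-q}/\delta .$$

These do not depend on $N$ or $c$. We may assume that $KB$ divides $M$. Set also

$$m=\frac M{KB},\quad k_0=\Big\lfloor\frac c{T^2}\Big\rfloor,\quad r=\lceil(1-2\gamma)c\rceil,\quad\nu=\Big\lceil\frac N{L'}\Big\rceil,\quad n=\Big\lfloor\frac{(1-4\gamma)N}{KB}\Big\rfloor,\quad W=b\nu .$$

Inequalities below hold for $L\ge L_0(\varepsilon)$ and then for large $c$. The symbols $o(N)$ and $\Omega(\cdot)$ refer to fixed $L$. We will use

$$M/k_0\le2LT^3,\qquad N/L\le\nu\le2N/L,\qquad W\le2N/T^{21},\qquad\xi^2W\ge100\,n\sqrt B.\tag9$$

Divide the patterns into $K$ *classes*. Divide each class into $B$ *cells* of $m$ patterns, and each cell into $\lceil m/k_0\rceil$ *blocks* of at most $k_0$ patterns. The number of blocks stays bounded as $c\to\infty$.

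### B. Generic inputs

**Lemma 3** (Appendix A). *For a $c\times M$ matrix of independent signs, the following holds with probability $1-e^{-\Omega(c)}$, simultaneously for all sets $I$ of at least $(1-\gamma)c$ rows. Let $f^\mu$ be column $\mu$ restricted to $I$.*

*(a) For every set $A$ of at most $k_0$ patterns and all signs $s_\mu$, some $g$ has $g\cdot f^\mu=s_\mu$ on $A$ and $|g\cdot f^\mu|\le1/4$ off $A$. The same probability bound holds if a fixed set of entries, at most $\gamma c$ per column, is replaced by zeros.*

*(b) In each cell, at most $\delta m/2$ columns lie within distance $\sqrt{\gamma c/2}$ of any given subspace spanned by fewer than $r$ columns of that cell.*

We apply this lemma to boundedly many matrices per perceptron. By Markov's inequality, w.h.p. it holds for all but $o(N)$ perceptrons.

Part (a) provides two operations. With $s\equiv1$, the function $\operatorname{sgn}(g\cdot f-1/2)$ fires exactly on $A$; we call it a *patch*. For any spin $z$, the function $\operatorname{sgn}(z/2+g\cdot f)$ *overwrites* $z$ by $s$ on $A$ and copies $z$ elsewhere.

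### C. Wires and biases

By Lemma 1(b) there are $N-o(N)$ disjoint paths from layer $0$ to layer $L$. We call them *wires*, and index the inputs and targets by them.

We first create biases. For a block $a$, let $\chi_a$ equal $+1$ on $a$ and $-1$ on all other patterns. For each pair of blocks $a,a'$ reserve a separate set $U_{aa'}$ of $\lceil\sqrt\eta N\rceil$ wires. In layer 1, each wire of $U_{aa'}$ overwrites its input spin by $\chi_a$ on block $a'$. In layer 2, each wire of $U_{aa}$ takes the majority of its inputs in $\bigcup_{a'}U_{aa'}$.

By Lemma 1(a), all but a vanishing fraction of these majorities have $(1+o(1))c^{7/8}$ inputs in each $U_{aa'}$. All the overwrites feeding one majority are possible with probability $1-ce^{-\Omega(c)}$. On a given pattern, one set then votes unanimously for $\chi_a$ and the other votes are independent signs. So the majority equals $\chi_a$ on all patterns, except with probability $Me^{-\Omega(c^{7/8})}$.

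Thus w.h.p. each $\chi_a$ appears on more than $\eta N$ wires, which copy it from then on. By Lemma 1(a), all but $o(N)$ perceptrons in layers $l\ge3$ see every $\chi_a$. The $\chi_a$ span all functions that are constant on blocks. Each of these perceptrons can therefore use an arbitrary block-dependent bias.

From now on "wire" means one of the $N-o(N)$ unreserved wires. We keep a set $\Sigma$ of discarded wires. Initially it consists of those containing a perceptron in a layer $l\geq 3$ that does not see every $\chi_a$.

**Lemma 4.** *Consider a perceptron in a layer $l\ge3$ on a wire outside $\Sigma$. Let $z$ be the preceding spin on its wire, and suppose $z=-1$ on a union $\mathcal A$ of blocks. Then the perceptron can compute any prescribed function $\operatorname{sgn}(u\cdot S+\theta)$ of its inputs on $\mathcal A$. On each other block it can at the same time either copy $z$ or erase it, that is, output $-1$.*

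*Proof.* Use the field $u\cdot S+\Lambda z$ with $\Lambda>\|u\|_1$. Add the bias $\theta+\Lambda$ on $\mathcal A$, the bias $0$ to copy, and the bias $-2\Lambda$ to erase. ∎

### D. Schedule

The following partitions depend only on the wiring.

Divide the wires into $K$ nearly equal groups $G_s$, with $s$ taken modulo $K$. For class $s$, the wires in $G_s\cup G_{s+1}$ form the *workspace*, and the others are *data wires*. Class $s$ may compute on $G_s$ in even layers and on $G_{s+1}$ in odd layers. From layer 3 on, a workspace wire is erased on class $s$ whenever it is not computing for that class. Each neuron thus computes for at most one class, and Lemma 4 applies. Data wires copy their spins unless stated otherwise.

Divide the wires also into batches $t=1,\dots,L'$ of size at most $\nu$. The *job* $(s,t)$ writes the targets of class $s$ onto the data wires of batch $t$. It starts in layer $3+s+t$ and writes $D+2$ layers later. One layer before writing, these wires are erased on class $s$.

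In any layer at most $K\nu\le\gamma N/(2K)$ wires are being written, each for one class. They are excused from workspace duty in that layer. By (9), the remaining active workspace of each class has room for

- one *memory slot* of $(1-3\gamma)N/K$ neurons,
- $D+1$ slots of $2W$ neurons each, and
- one *patch slot* of $\gamma N/K$ neurons.

Concurrent jobs of one class are at different stages and use different slots.

Finally, fix two disjoint *pools* $P_1,P_2$ of $\lfloor\gamma N/8\rfloor$ wires each. Their spins will serve as random bits.

The *nominal* spin of wire $i$ on pattern $\mu$ is $x_i^\mu$ before its scheduled writing and $y_i^\mu$ from then on. In each layer the nominal spins are independent uniform signs. To apply Lemma 3, we give auxiliary independent signs to neurons that lie on no wire.

A wire is *valid* for a class in a layer if it is a data wire, lies outside $\Sigma$, and is not being erased. We maintain the invariant that valid wires carry their nominal spins. If $|\Sigma|\le N/L^2$, there are at least $(1-\gamma/2)N$ valid wires outside the pools. All but $o(N)$ perceptrons then have at least $(1-\gamma)c$ inputs on such wires. We call these inputs their *features*.

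### E. One job

Fix a job and a set $\Sigma$ with $|\Sigma|\le N/L^2$. We build the following circuit without using $\Sigma$. The pools and slots are large enough for Lemma 1(b) to supply all the private inputs required. The $o(N)$ neurons that are not served, or whose features violate Lemma 3, are left unused.

1. **Memory.** Assign $n$ perceptrons of the memory slot to each cell. Each outputs $-1$ on the other cells of the class. On its own cell, perceptron $j$ outputs
$$\operatorname{sgn}\Big(w_j\cdot f_j^\mu+\frac\tau2\sum_{a=0}^{q-1}2^a\sigma^\mu_{j,a}\Big).$$
Here $f_j^\mu$ are its features and $\sigma_{j,a}$ are private inputs from $P_1$. The second term is a random *offset*, uniform on $2^q$ values with spacing $\tau$.

2. **Amplifier.** There follow $D$ layers of $W$ perceptrons. Each reads all of its inputs in the preceding stage, with zero threshold.

3. **Gates.** The next layer has $W$ gates, each with at least one input in the last amplifier layer. A gate is *open* if its field from that layer exceeds a threshold. It *fires* if it is open and its $v$ private inputs from $P_2$ all equal $+1$. This is a threshold function, since the private inputs can have large weights.

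4. **Provisional outputs.** Each wire to be written requests $b$ private gates. All but $o(N)$ are served; let their number be $\nu_1\le\nu$. The provisional output of a served wire is $+1$ if any of its gates fires, and $-1$ otherwise.

Choose $v\le2T$ and $p\in[\xi/3,\xi]$ such that

$$(1-2^{-v})^{pb}=\tfrac12 .\tag{10}$$

This is possible because the values of $pb$ for consecutive $v$ differ by a factor of at most $3$. The threshold of each gate is set so that, with standard Gaussian weights, it is open with probability $p$.

This layout depends only on the wiring, on $\Sigma$ and on the memory features. The pool spins that it uses and the targets of the job are distinct entries of $(x,y)$, none of which is a memory feature. Given the layout and the memory features, they are therefore independent uniform signs.

**Lemma 5.** *With probability $1-e^{-\Omega(Nc)}$ over the pool spins and targets, the weights can be chosen so that the provisional outputs have at most $10\sqrt\xi\,\nu M/K$ errors on the class.*

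*Proof.* Fix a cell. Draw its memory weights $w=(w_j)$ with independent $\mathcal N(0,1/c)$ entries, and let $w'$ be an independent copy. Let $\omega$ consist of independent standard Gaussian weights for the amplifier and the gates. We bound the probability that $w$ and $w'$ give the same provisional outputs on the whole cell.

For a memory state $u\in\{\pm1\}^n$, let $A_i(u)$ be the set of open gates of output $i$. Define

$$\Delta(u,u')=\frac1{pb}\sum_{i=1}^{\nu_1}\Big(\big||A_i(u)|-pb\big|+2|A_i(u)\cap A_i(u')|\Big),\qquad d_0=\gamma2^{-q}/4 .$$

Call $u$ *good* if $\Delta(u,u')\le45\xi\nu$ for every $u'$ at Hamming distance at least $d_0n$ from $u$. Appendix B shows that

$$\mathbb P_\omega(u\text{ is good})\ge1-e^{-\Omega(N)}\quad\text{uniformly in }u.\tag{11}$$

Let $E(w)$ be the event that all $m$ memory states produced by $w$ are good, and that $|w_j\cdot f_j^\mu|>1/\delta$ for at most $\delta nm$ pairs $(j,\mu)$.

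*Step 1: the gates.* Fix $u,u'$ and $\omega$. The OR over the gates in $A_i(u)\setminus A_i(u')$ is independent of output $i$ for $u'$. By (10), it is $-1$ with probability $2^{-|A_i(u)\setminus A_i(u')|/(pb)}$. It differs from output $i$ for $u$ with probability at most $|A_i(u)\cap A_i(u')|/(pb)$.

Hence the two outputs agree with probability at most $1/2$ plus the $i$th term of $\Delta$. Different outputs use disjoint pool spins. So if $u$ is good and $u'$ is at distance at least $d_0n$, all $\nu_1$ outputs agree with probability at most

$$2^{-\nu_1}e^{90\xi\nu}.\tag{12}$$

*Step 2: the memory weights.* Call perceptron $j$ *degenerate* if $|(w_j-w_j')\cdot f_j^\mu|\le\tau$ for at least $\delta m$ patterns of the cell. Call a sequence of $r$ patterns *spread* if each feature vector is farther than $\sqrt{\gamma c/2}$ from the span of its predecessors.

Along a spread sequence, each value $(w_j-w'_j)\cdot f_j^\mu$ has variance at least $\gamma$ given the previous values. All $r$ values therefore lie in $[-\tau,\tau]$ with probability at most $(\tau/\sqrt\gamma)^r$. If $j$ is degenerate, Lemma 3(b) shows that this happens for at least $(\delta m/2)^r$ of the at most $m^r$ spread sequences. By Markov's inequality,

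$$\mathbb P(j\text{ is degenerate})\le\Big(\frac{2\tau}{\delta\sqrt\gamma}\Big)^r=2^{-r(q-O(\ln T))}.$$

These events are independent for different $j$. With $\Phi=(Nc/KB)\log_2L$, we obtain

$$\mathbb P\big(\text{more than }(1-\gamma)n\text{ are degenerate}\big)\le2^{\,n-(1-\gamma)nr(q-O(\ln T))}\le2^{-(1-9\gamma)\Phi}\le2^{-\nu m}.\tag{13}$$

The last step uses $\nu m\le(1-\varepsilon+2\gamma)\Phi$ and $\gamma\le\varepsilon/12$. This inequality fixes the leading constant of the capacity.

*Step 3: the offsets.* Suppose at least $\gamma n$ perceptrons are nondegenerate and the second condition of $E(w)$ holds. Call $(j,\mu)$ *useful* if $|w_j\cdot f_j^\mu|\le1/\delta$ and $|(w_j-w'_j)\cdot f_j^\mu|>\tau$. Among nondegenerate perceptrons, at most $2\delta nm$ pairs are not useful. So all but $4\delta m/\gamma=\xi m$ patterns have at least $\gamma n/2$ useful perceptrons.

For a useful pair, at least one of the $2^q$ offsets gives opposite signs for $w$ and $w'$, because $1/\delta=2^q\tau/4$. The offsets are independent. On each of these patterns, the two memory states are therefore closer than $d_0n$ with probability at most $e^{-\gamma n2^{-q}/16}\le2^{-\nu}$.

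Given $w,w'$ and $\omega$, different patterns use independent pool spins. Combining this with (12) and (13),

$$\begin{aligned}\mathbb P\big(\text{same outputs},\,E(w)\big)&\le2^{-\nu m}+2^{-\nu_1(1-\xi)m}\big(2e^{90\xi\nu}\big)^m\\&\le2\cdot2^{-\nu_1m}e^{92\xi\nu m}.\end{aligned}\tag{14}$$

*Step 4: covering the targets.* By Markov's inequality, except with probability $e^{-\xi\nu m}$ over the pool spins, the conditional version of (14) holds with $93$ in place of $92$. Fix pool spins for which this is true in all $B$ cells.

For all but an $o(1)$ fraction of $\omega$, the probability in (14), now over $w,w'$ alone, is at most $2^{-\nu_1m}e^{94\xi\nu m}$. The second condition of $E(w)$ has probability at least $1-\delta$, by the inequalities of Chebyshev and Markov. Since $m=O(N)$, (11) then gives $\mathbb P_w(E(w))\ge1/2$ for all but an $o(1)$ fraction of $\omega$. Choose one $\omega$ with both properties in all $B$ cells. This choice does not involve the targets.

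By the Cauchy–Schwarz inequality, the number of output arrays attainable on a cell is at least

$$\frac{\mathbb P_w(E(w))^2}{\mathbb P_{w,w'}(\text{same outputs},\,E(w))}\ge2^{\nu_1m}e^{-95\xi\nu m}.$$

By (2), the targets lie within distance $10\sqrt\xi\,\nu m$ of an attainable array, except with probability $e^{-5\xi\nu m}$. Different cells have separate memory weights, so we may sum over the cells. ∎

The failure probability in Lemma 5 is $o(2^{-N})$. Hence w.h.p. its conclusion holds for all jobs and *all* admissible $\Sigma$ simultaneously. This allows $\Sigma$ to depend on the data.

We now remove the remaining errors. For each output, split its missed $+1$'s and its missed $-1$'s separately into sets of at most $k_0$ patterns. Request one private patch for each set, placed in the layer of the gates. By (9) the total request is at most

$$\frac{10\sqrt\xi\,\nu M}{Kk_0}+2\nu\le\frac{40N}{TK}+\frac{4N}L\le\frac{\gamma N}{2K}.$$

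By Lemma 1(b), all but $o(N)$ outputs are served from the patch slot. In terms of $0/1$ variables, the writing perceptron computes

$$\operatorname{sgn}\Big(\sum\text{gates}+(b+1)\Big[\sum\text{patches}^+-\sum\text{patches}^-\Big]-\tfrac12\Big).$$

This equals the target on the whole class. We add the $o(N)$ unserved wires to $\Sigma$.

### F. Proof of Theorem 2(a)

Plan the jobs in order of their starting layers. All jobs have the same length, and a job discards wires only in its last layer. It therefore cannot disturb a job that started no later. The number of jobs is bounded, so $|\Sigma|=o(N)$ throughout and the invariant of Sec. V D is preserved.

After the last job, erase all workspaces. Every wire outside $\Sigma$ now carries its targets on $K-2$ classes and $-1$ on the other two. These two classes consist of at most $4M/(Kk_0)\le8L/T$ blocks. Each wire overwrites one of these blocks per layer, in a fixed order.

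To justify this step, note that the unfilled entries equal $-1$ on whole blocks. A block-dependent bias cancels their contribution to any field. A perceptron thus effectively sees the target matrix with a fixed set of entries replaced by zeros. For all but $o(N)$ perceptrons, at most $(2/K+o(1))c$ entries per column are zero and $o(c)$ rows are unavailable. Lemma 3(a) applies, and we discard the $o(N)$ exceptions in each layer.

The number of layers used is at most $L'+K+D+6+8L/T\le L$. Any remaining layers copy. All but $o(N)$ output neurons then agree with their targets on every pattern. ∎

## VI. Conclusions

In the dense limit, the benefit of depth for storing random patterns depends on strong synapses. A bounded sixth moment in the last layer keeps the capacity bounded. Unrestricted weights give $(1+o(1))L\log_2L$, the largest value allowed by counting. At large $\alpha$, a theory of the solution space for random outputs must therefore allow the distribution of the weights to change near the output, over at least a constant times $\alpha/\ln\alpha$ layers.

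The constants are far from optimal, so the results do not apply to the small networks simulated in [2,3]. Theorem 2(a) is an existence statement and gives no efficient algorithm. Its $o(N)$ exceptional outputs cannot be removed when $N\to\infty$ is taken first, because some outputs then have identical ancestor inputs on two patterns with different targets.

It remains open whether Theorem 1 holds for all $c=o(N)$, whether it extends to weakly noisy teachers, and whether Monte Carlo dynamics develops the required synapses by itself.

## Appendix A: Proof of Lemma 3

(a) We use the standard net argument [23]. Let $F$ be the matrix restricted to $I$, with the prescribed entries set to zero. For a fixed unit vector $v$, $\|Fv\|^2$ is a sum of at most $c$ independent squares of sub-Gaussian variables. Its mean lies in $[(1-2\gamma)c,c]$. By Bernstein's inequality it is within $c/100$ of its mean, except with probability $2e^{-c_1c}$ for an absolute $c_1>0$.

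Take a $1/4$-net of the unit sphere on each support of size $3k_0$. Together these nets have at most $\binom M{3k_0}9^{3k_0}\le e^{Cc/T}\le e^{c_1c/3}$ points. Choose $\gamma_0\le1/100$ so small that there are at most $e^{c_1c/3}$ sets $I$.

A union bound shows that every $3k_0\times3k_0$ principal submatrix of $F^{\mathsf T}F/c$ is within $2(0.01+2\gamma)\le0.1$ of the identity in operator norm. The Candès–Tao lemma gives the claim.

(b) Fix $I$ and fewer than $r$ spanning columns. Let $\Pi$ be the projection onto the orthogonal complement of their span. Its rank $\rho$ is at least $\gamma c$. For any other column $f$, the squared distance $f^{\mathsf T}\Pi f$ has mean $\rho$ and variance at most $2\rho$. It is therefore at most $\gamma c/2$ with probability at most $8/(\gamma c)$, independently for different columns.

A violation requires at least $\delta m/2-c\ge c$ such columns. The total probability is at most $KB\,2^c4^m(8/\gamma c)^c$. This is $e^{-\Omega(c)}$ because $m=O(c)$. ∎

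## Appendix B: Proof of Eq. (11)

A perceptron with Gaussian weights separates two sign vectors at relative distance $d$ with probability

$$\vartheta(d)=\frac2\pi\arcsin\sqrt d\ \ge\ \frac2\pi\sqrt d .$$

Suppose two states of one stage have relative distance $d$. By Lemma 1(a), all but $2\eta N$ perceptrons of the next stage see relative distance $d+o(1)$, uniformly over the two states. Their separation events are independent.

Fix $u$, and let $u'$ differ from it in $j\ge d_0n$ places. The memory layer has $Bn$ neurons, so the initial relative distance is $d^{(0)}=j/(Bn)\in[L^{-2},1/B]$. Call an amplifier step *accurate* if $d^{(t+1)}=(1\pm\xi)\vartheta(d^{(t)})$.

Suppose all steps are accurate. For $d\le1/10$ we have $\vartheta(d)\ge2d$, so the distance enters $[0.1,0.9]$ within $O(T)$ steps. In this interval the overlap $\rho=1-2d$ obeys

$$|\rho^{(t+1)}|\le\frac2\pi\arcsin|\rho^{(t)}|+2\xi\le\frac34|\rho^{(t)}|+2\xi .$$

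Hence $|\rho^{(D)}|\le9\xi$.

Up to the first inaccurate step, $\vartheta(d^{(t)})\ge\vartheta(d^{(0)})$. By Chernoff's inequality and (9), the probability that some step is inaccurate is at most

$$2D\exp\!\big(-\xi^2W\sqrt{d^{(0)}}/24\big)\le2De^{-4\sqrt{jn}} .$$

There are $\binom nj\le e^{2\sqrt{jn}}$ choices of $u'$. Summing over $j\ge d_0n$ gives a total failure probability $e^{-\Omega(N)}$.

Now condition on the amplifier and consider the gates. Two standard Gaussians with correlation $\rho$ both exceed their upper $p$-quantile with probability at most $p^2+p|\rho|$, by the Hermite expansion of the indicator function. Thus $\sum_i|A_i(u)\cap A_i(u')|$ is a sum of independent indicators with mean at most $11\xi pW$. It exceeds $22\xi pW$ with probability at most $e^{-\xi^2W}$. By (9), this bound survives a union over all $2^n$ choices of $u'$. The intersections therefore contribute at most $44\xi\nu$ to $\Delta(u,u')$.

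Finally, the $|A_i(u)|$ are independent binomial variables with mean $pb$. The terms $\big||A_i(u)|-pb\big|/(pb)$ are bounded independently of $N$ and have mean at most $(pb)^{-1/2}\le\xi/2$. By Hoeffding's inequality their sum is at most $\xi\nu$, except with probability $e^{-\Omega(N)}$. This sum does not depend on $u'$. Hence $\Delta(u,u')\le45\xi\nu$ for all the required $u'$. ∎
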